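# A SHORT ROUTE TO PANG'S LEAST-ELEMENT THEOREMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang gave two least-element descriptions of solutions to the linear complementarity problem with bounds $0\le x\le b$, where $b>0$ and the matrix $D$ is a Z-matrix. The first holds for every such $D$. The second holds for Minkowski matrices. It rests on his theorem that a Z-matrix $D$ is Minkowski exactly when $\begin{pmatrix}D&I\\-I&0\end{pmatrix}$ lies in Mangasarian's class $\mathcal C$. We give short, complete proofs of these results from one sign rule and the standard characterizations of Minkowski matrices. The chief simplification concerns the theorem on $\mathcal C$, where two substitutions replace the block analysis of an unknown factorization. The same argument shows that, for an arbitrary real square $D$, the block matrix lies in $\mathcal C$ exactly when $D$ is an H-matrix with positive diagonal.

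## 1. INTRODUCTION

Given $D\in R^{n\times n}$ and $b,c\in R^n$ with $b>0$, the problem $(b,c,D)$ asks for $x,y\in R^n_+$ satisfying

$$
u=c+Dx+y\ge0,\qquad v=b-x\ge0,\qquad u^Tx=v^Ty=0. \tag{1.1}
$$

This is a linear complementarity problem with the matrix

$$
M=\begin{pmatrix}D&I\\-I&0\end{pmatrix}. \tag{1.2}
$$

For symmetric $D$, it describes the stationary points of $c^Tx+\frac12x^TDx$ on the box $0\le x\le b$. Symmetry plays no part below.

Least elements entered complementarity theory through work such as that of Cottle and Veinott [2] and Tamir [12]. Mangasarian [6] introduced a class $\mathcal C$ of matrices, now called hidden Z-matrices, whose feasible complementarity problems can be solved as linear programs. Cottle and Pang [1] explained this by means of least elements. Pang [9] then proved two theorems about (1.1) for a Z-matrix $D$. His Theorem 3.1 obtains a solution as the least element of a meet semi-sublattice of $R^n$. His Theorem 3.4 says that $M\in\mathcal C$ if and only if $D$ is Minkowski. In that case a result of [1] supplies a second description of the solution, through the least element of a polyhedron in $R^{2n}$.

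We have three aims.

(i) We give a simpler proof of the theorem on $\mathcal C$. The only earlier proof known to us is Pang's. It splits an unknown factor of $M$ into four blocks, shows that two of them are diagonal, and passes the Minkowski property along a chain of three matrices. We never partition the factor. Instead we vary the two vectors that accompany it in the definition of $\mathcal C$. The principle that permits this is the easy half of a dual characterization of $\mathcal C$ due to Klaus [5, Theorem 3.12], which has antecedents in [7], [11]. We prove that half where we use it. Our contribution is the choice of vectors.

(ii) We prove both least-element descriptions directly, without the lattice theorem and the results of [1] on which [9] relies. For the first description the gain is modest, because a short proof is also available through Tarski's fixed point theorem [13], in the manner of [4], [8]. Our proof condenses the classical least-element argument and is not a new method.

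(iii) We determine when $M\in\mathcal C$ without any sign assumption on $D$.

Section 2 collects the terminology and the one outside result that we use. Section 3 proves Pang's theorems, and Section 4 treats general $D$.

## 2. NOTATIONS AND BASIC RESULTS

Inequalities and minima of vectors are taken componentwise. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, so that $z=z^+-z^-$. A pair $(p,q)$ of vectors in $R^n$ is regarded as a column in $R^{2n}$. The letter $M$ always denotes the matrix (1.2).

A square matrix belongs to $Z$ if none of its off-diagonal entries is positive. It belongs to $K$, or is *Minkowski*, if in addition all its principal minors are positive. Both classes are closed under transposition. We shall repeatedly use the sign rule

$$
A\in Z,\quad z\ge0,\quad z_i=0\quad\Longrightarrow\quad (Az)_i=\sum_{j\ne i}a_{ij}z_j\le0. \tag{2.1}
$$

The following standard equivalences are from Fiedler and Pták [3].

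**Proposition 2.1.** *For $A\in Z$, the following are equivalent: (i) $A\in K$; (ii) $Az>0$ for some $z\ge0$; (iii) $A$ is nonsingular and $A^{-1}\ge0$.*

A square matrix $A$ belongs to $\mathcal C$ if there are $X,Y\in Z$ and vectors $r,s\ge0$ with

$$
AX=Y,\qquad X^Tr+Y^Ts>0. \tag{2.2}
$$

A set of vectors is a *meet semi-sublattice* if it contains the minimum of any two of its members. A *least element* of a set is a member that is $\le$ every member.

## 3. THE LEAST-ELEMENT THEOREMS

Put $F(x)=c+Dx$. We say that $x$ *passes test $i$* if $x_i=b_i$ or $F_i(x)\ge0$. Pang's set is

$$
S=\{x:\ 0\le x\le b,\ \ x\text{ passes tests }1,\dots,n\}.
$$

It contains $b$, and it is compact because each test defines a closed set.

**Theorem 3.1** ([9, Theorem 3.1]). *If $D\in Z$, then $S$ is a meet semi-sublattice with a least element $\bar x$, and $(\bar x,F(\bar x)^-)$ solves $(b,c,D)$.*

*Proof:* Rule (2.1), applied to $x-w$, gives

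$$
x\in S,\quad w\le x,\quad w_i=x_i\quad\Longrightarrow\quad w\text{ passes test }i. \tag{3.1}
$$

The componentwise minimum of a nonempty compact set $T\subseteq S$ agrees in each coordinate with some member of $T$, so it belongs to $S$ by (3.1). Taking $T=\{x,x'\}$ gives closure under meets, and taking $T=S$ gives $\bar x$.

Suppose $\bar x_i>0$ and $F_i(\bar x)>0$. A small decrease of $\bar x_i$ preserves both inequalities, and by (3.1) it preserves every test $j\ne i$. The resulting vector lies in $S$, which is impossible. Hence $\bar x^TF(\bar x)^+=0$, while $\bar x\in S$ gives $(b-\bar x)^TF(\bar x)^-=0$. This is (1.1) with $y=F(\bar x)^-$ and $u=F(\bar x)^+$. □

**Remark 1.** Taking the infimum of all supersolutions is the idea of Perron's method. Lowering one coordinate is the usual step in least-element theory [1], [2], [12]. The fixed point proof instead chooses $\varepsilon>0$ with $I-\varepsilon D\ge0$ and forms the isotone map $\Phi(x)=\min(b,(x-\varepsilon F(x))^+)$ of the box. It then identifies $S$ with $\{x:\Phi(x)\le x\}$, identifies the solutions with the fixed points, and applies Tarski's theorem. The proof above needs none of these steps.

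We turn to the theorem behind the second description.

**Theorem 3.2** ([9, Theorem 3.4]). *For $D\in Z$, we have $D\in K$ if and only if $M\in\mathcal C$.*

*Proof:* Necessity. Here we keep Pang's matrices

$$
X=\begin{pmatrix}I&-I\\0&D\end{pmatrix}\in Z,\qquad Y=MX=\begin{pmatrix}D&0\\-I&I\end{pmatrix}\in Z.
$$

Proposition 2.1 gives $q\ge0$ with $p=\frac12D^Tq>0$. Since $X^T(p,q)=(p,p)$, condition (2.2) holds with $r=(p,q)$ and $s=0$.

Sufficiency. Let $X,Y,r,s$ satisfy (2.2) for $M$, and put $(p,q)=r+M^Ts$. Since $M^T(s_1,s_2)=(D^Ts_1-s_2,\ s_1)$, we have $q\ge0$. Any $r',s'\ge0$ with $r'+M^Ts'=(p,q)$ satisfy

$$
X^Tr'+Y^Ts'=X^T(p,q)=X^Tr+Y^Ts>0.
$$

By (2.1), such $r'$ and $s'$ cannot vanish in the same coordinate. For $0\le z\le q$ and $g=p-D^Tz$, one such pair is $r'=(g^+,\,q-z)$, $s'=(z,\,g^-)$. Therefore

$$
z_j=0\ \Longrightarrow\ (D^Tz)_j<p_j,\qquad\qquad z_j=q_j\ \Longrightarrow\ (D^Tz)_j>p_j. \tag{3.2}
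$$

The substitutions $z=0$ and $z=q$ give $0<p<D^Tq$. Thus $D\in K$ by Proposition 2.1. □

Pang obtains the second description by combining this theorem with [1, Theorem 3.11], and he proves uniqueness separately. One more use of (2.1) gives both.

**Proposition 3.3** ([9, Section 3]). *Let $D\in K$ and $b>0$. The polyhedron*

$$
V=\{(\xi,\eta):\ c+D\xi\ge0,\ \ D\eta\ge0,\ \ 0\le\xi-\eta\le b\}
$$

*has a least element $(\bar\xi,\bar\eta)$, and $(\bar\xi-\bar\eta,\ D\bar\eta)$ is the only solution of $(b,c,D)$. If $0<p<D^Tq$, this solution is also the only minimizer of $p^Tx+q^Ty$ on the feasible set $\{(x,y)\ge0:\ c+Dx+y\ge0,\ x\le b\}$.*

*Proof:* The invertible substitution $(x,y)=(\xi-\eta,\ D\eta)$ gives $u=c+D\xi$ and carries $V$ onto the feasible set. Let $(\bar x,\bar y)$ be any solution, which exists by Theorem 3.1, and let $(\bar\xi,\bar\eta)\in V$ correspond to it. For $(\xi,\eta)\in V$, put

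$$
\alpha=\xi-\bar\xi,\qquad \beta=\eta-\bar\eta,\qquad m=\min(\alpha,\beta).
$$

Then $\alpha-\beta=x-\bar x$, and complementarity gives

$$
\bar x_i>0\ \Longrightarrow\ (D\alpha)_i=u_i\ge0,\qquad\qquad \bar x_i<b_i\ \Longrightarrow\ (D\beta)_i=y_i\ge0.
$$

Consequently, for each $i$ there is $\gamma\in\{\alpha,\beta\}$ with $\gamma_i=m_i$ and $(D\gamma)_i\ge0$. Indeed, we take $\beta$ if $\bar x_i=0$, take $\alpha$ if $\bar x_i=b_i$, and otherwise take whichever attains $m_i$. Rule (2.1), applied to $\gamma-m$, gives $(Dm)_i\ge(D\gamma)_i\ge0$.

Hence $m=D^{-1}(Dm)\ge0$, so $(\bar\xi,\bar\eta)$ is the least element of $V$. The solution was arbitrary, so it is unique. Finally,

$$
p^Tx+q^Ty=p^T\xi+(D^Tq-p)^T\eta,
$$

and a linear function with positive coefficients is minimized on $V$ precisely at the least element. □

**Remark 2.** The vectors with $0<p<D^Tq$ are exactly the cost vectors of the linear program (3.3) in [9]. The sufficiency proof of Theorem 3.2 thus shows that every choice of $X,Y,r,s$ in (2.2) produces one of them, namely $r+M^Ts$.

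## 4. AN EXTENSION TO GENERAL MATRICES

An example in [9] shows that $M$ can lie in $\mathcal C$ although $D\notin Z$. The implications (3.2) identify all such matrices. We call $D$ an *H-matrix with positive diagonal* if some $q\ge0$ satisfies

$$
d_{jj}q_j>\sum_{i\ne j}|d_{ij}|\,q_i,\qquad j=1,\dots,n. \tag{4.1}
$$

It is known that such a matrix $D$ itself belongs to $\mathcal C$; see [10]. We are not aware of an earlier statement of the following result about $M$.

**Theorem 4.1.** *A matrix $D\in R^{n\times n}$ is an H-matrix with positive diagonal if and only if $M\in\mathcal C$.*

*Proof:* Necessity. Let $N$ consist of the positive off-diagonal entries of $D$, with zeros elsewhere, and put $E=D-N\in Z$. Then (4.1) says that $h=\frac12(E-N)^Tq>0$. The matrices

$$
X=\begin{pmatrix}I&-I\\-N&E\end{pmatrix},\qquad Y=MX=\begin{pmatrix}E&-N\\-I&I\end{pmatrix} \tag{4.2}
$$

belong to $Z$. With $r=(N^Tq+h,\ q)\ge0$ and $s=0$, we obtain $X^Tr+Y^Ts=(h,h)>0$.

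Sufficiency. The derivation of (3.2) made no use of the hypothesis $D\in Z$. Fix $j$. Set $z_i=q_i$ if $i\ne j$ and $d_{ij}>0$, and set $z_i=0$ otherwise. Applying (3.2) to $z$ and to $q-z$ gives

$$
(D^Tz)_j<p_j<(D^T(q-z))_j.
$$

Hence $(D^T(q-2z))_j>0$, which is (4.1). □

**Example.** Pang's matrix $D=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ satisfies (4.1) with $q=(1,2)$. For this $D$, formula (4.2) returns the two $4\times4$ matrices displayed in [9], so it is the general form of his construction.
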